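# A fourth-root entropy law for randomised-difference methods in constrained smooth strongly convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomised-difference descent minimises a smooth, strongly convex function over a convex set from noisy function values. The known optimal rates for this problem refer to the worst constraint set. In this paper, the smallest worst-case expected error in objective value attainable from $T$ randomised differences is determined, up to a factor of order $\log^{3/2}(\mathrm em)$, for every closed convex subset of the unit ball of $\mathbf R^m$. The regularity and noise constants are fixed, the perturbations are centred, and measurements may be taken outside the set. The answer is an explicit expression in the fourth root of the local metric entropy. For sets invariant under permutations and sign changes, no other choice of measurement points gains more than a power of $\log(\mathrm em)$. On $\ell_p$ balls the rate changes form at $p=4/3$. Two high-dimensional examples show that a constant perturbation step size, and the original recursion with deterministic step sizes, lose polynomial factors.

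## 1 | INTRODUCTION

We study the constrained problem

$$\min_{w\in\Omega}F(w)=\mathbb E[f(w;\xi)],\tag{1}$$

where $\Omega\subset\mathbf R^m$ is a known convex set, $F$ is smooth and strongly convex, and only noisy values of $f$ are available. Building on refs. [2–4], Geng, Huang and Zhao [1] proposed the stochastic randomised-difference descent (SRDD) algorithm

$$w_{t+1}=\mathcal P_\Omega(w_t-\eta_td_{t+1}),\tag{2}$$

in which $d_{t+1}$ is a difference quotient along a random perturbation of all coordinates. They treat the constraint and the observation noise together, and prove almost sure convergence and an average regret bound of order $T^{-1/3}$ at best. Their analysis uses $\Omega$ only through the nonexpansiveness of the projection. We ask how far the error can be reduced on a *given* set $\Omega$ when the same differences are used in the best possible way.

For the worst set the answer is known. The optimal power of $T$ is $T^{-1/2}$ [5], and the optimal rate is $m/\sqrt T$ for $T\geqslant m^2$ [6–9]. The matching lower bounds concern the Euclidean ball or the whole space.

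Less is known about smaller sets. Ref. [10] obtains better dimension dependence by imposing sparsity on the objective. For convex objectives of smoothness order greater than two, ref. [11] gives lower bounds on general sets and a nearly linear dimension dependence on the $\ell_1$ ball, with different accuracy exponents in the two bounds. Ref. [12] shows that every convex body is hard for bounded convex objectives, and notes that geometry matters when regularity is measured in a norm that does not fit the set. For the simpler problem of estimating a Gaussian mean lying in a convex set, the minimax rate is given by local entropy [13], and projection can be suboptimal [14]. To our knowledge, no corresponding description is available for problem (1).

**TABLE 1** Bounds on the expected error, with $\ell=\log(\mathrm em)$

| Reference | Upper bound | Lower bound | Scope of the lower bound |
|---|---|---|---|
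| [1] | $T^{-1/3}$ at best, fixed $m$ | – | – |
| [6–9] | $m/\sqrt T$ | $m/\sqrt T$ | worst set, all methods, $T\geqslant m^2$ |
| Theorems 1, 2 | $\ell^{3/2}\Psi_T(\Omega)$ | $\Psi_T(\Omega)$ | each set, randomised-difference methods |
| Theorem 3 | $\ell^{9/4}\Phi_T(\Omega)$ | $\Phi_T(\Omega)$ | each symmetric set, all methods |

Under the assumptions of Section 2, our contributions are the following.

- For each closed convex $\Omega$ in the unit ball, we prove a lower bound $c\Psi_T(\Omega)$ for all methods based on $T$ randomised differences. If $H$ is the local entropy of $\Omega$ and $0<\tau<1$, then $\Psi_T(\Omega)\leqslant\tau$ exactly when
$$T\geqslant \frac m{\tau^4}\sup_{\tau<\delta\leqslant\sqrt\tau}\delta^4H(\delta).\tag{3}$$
- We attain this bound up to $C\ell^{3/2}$ by assigning a different perturbation step size to each scale of $\Omega$.
- On sets invariant under permutations and sign changes, we obtain the rate for arbitrary measurement points, up to logarithmic factors. On the lasso constraint $\|w\|_1\leqslant1$ it is $(m/T)^{1/3}$ for $m\leqslant T\leqslant m^4$.
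- For large $m$, we show that a constant perturbation step size gives a worse exponent on the $\ell_{4/3}$ ball. We also show that recursion (2), started at zero with deterministic step sizes, can have constant error on the $\ell_1$ ball for $cm^2$ iterations.

Section 2 gives the model and the algorithm. Section 3 proves the two general bounds, Section 4 treats the examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is the closed Euclidean ball, and $e_1,\dots,e_m$ is the standard basis. The Euclidean projection is $\mathcal P_\Omega$, the solution of (1) is $w_*$, and $\mathrm{KL}$ is relative entropy. Positive constants $c,C,c_1,C_1,\dots$ depend only on the parameters $\mu,L,K,\sigma,a,b$ below, and never on $m$, $T$ or $\Omega$.

## 2 | RANDOMISED-DIFFERENCE METHODS AND THE CHAINED ALGORITHM

Throughout, $\Omega\subset B(0,1)$ is closed and convex, with diameter $D>0$. Given a centre $w_t$ and a perturbation step size $\beta_t>0$, the measurements and the randomised difference of ref. [1] are

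$$y^\pm_{t+1}=f(w_t\pm\beta_t\Delta_{t+1};\xi_{t+1})+\varepsilon^\pm_{t+1},\qquad d_{t+1}=\frac{y^+_{t+1}-y^-_{t+1}}{2\beta_t}\,\Delta_{t+1}^{-1},\tag{4}$$

where the inverse is taken entrywise. Put $\varepsilon_t=\varepsilon_t^+-\varepsilon_t^-$, and let $\mathcal F_t$ be generated by all randomness up to time $t$. Fix $0<\mu<L$, $K\geqslant3L$ and $\sigma,a,b>0$.

**Assumption 1.** On $B(0,2)$, each $f(\cdot;\xi)$ is convex and $K$-Lipschitz with an $L$-Lipschitz gradient, and $F$ is finite and $\mu$-strongly convex.

**Assumption 2.**

(a) The sequences $\{\xi_t\}$, $\{\Delta_t\}$ and $\{\varepsilon_t^\pm\}$ are mutually independent, and the first two are i.i.d.

(b) The law of $\Delta_t$ is fixed. Its entries are independent, with $1/b\leqslant|\Delta_t^i|\leqslant a$ and $\mathbb E[1/\Delta_t^i]=\mathbb E\Delta_t^i=0$.

(c) $\mathbb E[\varepsilon_{t+1}|\mathcal F_t]=0$ and $\mathbb E[\varepsilon_{t+1}^2|\mathcal F_t]\leqslant\sigma^2$.

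*Remark 1.* These are the assumptions of ref. [1] with the domain specified and with two additions. The perturbations are centred, as in all experiments of ref. [1], and the variance bound is conditional.

A *randomised-difference method* chooses $(w_t,\beta_t)$ from its past data and an independent random seed, keeping the measurement points in $B(0,2)$ almost surely. It then receives $(\Delta_{t+1},d_{t+1})$. After at most $T$ steps it returns a point $\hat w\in\Omega$. This class includes SRDD and its variants with averaging, momentum, mini-batches or adaptive step sizes. Define

$$\mathcal E_T(\Omega)=\inf_{\text{methods}}\ \sup_{\text{objectives, noises}}\mathbb E[F(\hat w)-F(w_*)].$$

Let $\mathcal E_T^{\rm all}(\Omega)\leqslant\mathcal E_T(\Omega)$ be the same quantity for methods that choose any two points of $B(0,2)$ at each step and see both measurements.

The *local entropy* $H(\delta)$ is the logarithm of the largest cardinality of a subset of $\Omega$ whose pairwise distances lie in $[\delta,4\delta]$. Set

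$$\lambda_T(k)=\min\Big\{1,\Big(\frac{mk}T\Big)^{1/4}\Big\},\qquad\psi_T(\delta,k)=\min\{\delta\lambda_T(k),\lambda_T(k)^2\},$$

$$\Psi_T=\Psi_T(\Omega)=\sup_{\delta>0}\psi_T(\delta,H(\delta)).\tag{5}$$

Both bounds use the following *chain at $(z,r)$*, where $z\in\Omega$ and $r>0$. Put $\delta_j=2^{-j}r$ and $S_0=\{z\}$. For $j\geqslant1$, let $S_j$ be a maximal subset of $\Omega\cap B(z,r)$ with pairwise distances at least $\delta_j$. Assign to each $s\in S_j$ a nearest point $\pi_j(s)\in S_{j-1}$, called its parent, and put

$$U_j=\{s-\pi_j(s):s\in S_j\},\qquad k_j=\sum_{i=1}^jH(\delta_i).$$

---

**ALGORITHM 1** Chained randomised-difference descent

**Initialise:** Choose $z_0\in\Omega$. Put $J=\lceil\log_2(2m)\rceil$, $\gamma=1-\mu/(2L)$ and $n_*=(1-\gamma)T/(J+1)$. Let $S$ be the number of integers $i\geqslant0$ with $n_*\gamma^i\geqslant1$.

**for** $s=1,\dots,S$ **do**

1. Put $z=z_{s-1}$, $n=\lfloor n_*\gamma^{S-s}\rfloor$ and $r_*=\sqrt{J\Psi_n}$. Take $U_1,\dots,U_J$ from the chain at $(z,\min\{r_*,D\})$. Add the level $U_{J+1}=\{\delta_Je_1,\dots,\delta_Je_m\}$.
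2. For $1\leqslant j\leqslant J+1$, put $N_j=\lceil\log|U_j|\rceil+j+2$ and $\rho_j=(mN_j/n)^{1/4}$. Call level $j$ active if $\rho_j\leqslant1$.
3. For each active $j$, collect $N_j$ batches of $\lfloor n/N_j\rfloor$ differences with centre $z$ and $\beta=\rho_j/(a\sqrt m)$. For $v\in U_j$, let $M_j(v)$ be the median of the batch averages of $\langle d,v\rangle$.
4. Let $\hat g$ be the least-norm minimiser over $B(0,K)$ of
$$\Lambda(g)=\max_{j\text{ active}}\ \max_{v\in U_j}\frac{|\langle g,v\rangle-M_j(v)|}{\delta_j\rho_j},$$
where $\Lambda=0$ if no level is active.
5. Update $z_s=\mathcal P_\Omega(z-\hat g/L)$.

**end for**

**Return** $\hat w=z_S$.

---

*Remark 2.* Active levels have $N_j\leqslant n$, so their batches are nonempty. The algorithm uses at most $(J+1)n_*/(1-\gamma)=T$ differences, all measured in $B(0,2)$. We count measurements only, and the sets $U_j$ may be exponentially large.

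*Remark 3.* Directional medians of means, and their combination with chaining, come from robust mean estimation [15, 16]. The additional feature here is the choice of a radius for each level. At radius $\rho$, estimating $\mathrm e^k$ directional derivatives incurs a bias of order $\rho$ and a random error of order $\rho^{-1}\sqrt{mk/n}$. Balancing them level by level produces the fourth root in (5).

## 3 | OPTIMAL RATE OF RANDOMISED-DIFFERENCE METHODS

Assumptions 1 and 2 are in force from now on. We begin with elementary properties of the chain.

**Lemma 1.** *(a) $H$ is finite and nonincreasing, and $H(\delta)\geqslant\log2$ for $\delta\leqslant D$. Moreover, $cD/\sqrt T\leqslant\Psi_T\leqslant1$, and $\Psi_n\leqslant\sqrt{T/n}\,\Psi_T$ for $n\leqslant T$.*

*(b) In the chain at $(z,r)$, the vectors of $U_j$ have norm at most $2\delta_j$, and $\log|U_j|\leqslant k_j$. For each $j\geqslant0$, every $y\in\Omega\cap B(z,r)$ has a decomposition, measurable in $y$,*

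$$y-z=v_1+\dots+v_j+v',\qquad v_i\in U_i,\quad\|v'\|\leqslant\delta_j.\tag{6}$$

*(c) For every nonnegative subadditive function $g$,*

$$\sum_{i=1}^j\delta_ig(k_i)\leqslant2\sum_{i=1}^j\delta_ig(H(\delta_i)).\tag{7}$$

*Proof.* Finiteness follows from compactness. Shrinking a subset towards a point of $\Omega$ proves monotonicity, as in ref. [13]. Two points at distance $\delta$ give $H(\delta)\geqslant\log 2$. The claims about $\Psi$ follow from (5), with $\delta=D$ for the lower bound.

Every point of $\Omega\cap B(z,r)$ is within $\delta_j$ of $S_j$. Hence points of $S_j$ lie within $2\delta_j$ of their parents, and those with a common parent have pairwise distances in $[\delta_j,4\delta_j]$. Thus $|S_j|\leqslant|S_{j-1}|\mathrm e^{H(\delta_j)}$. Following parents from a point of $S_j$ nearest to $y$ gives (6). For (7), use $g(k_i)\leqslant\sum_{l\leqslant i}g(H(\delta_l))$ and exchange the sums. □

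All our lower bounds use deterministic objectives $f=F$ and independent noises $\varepsilon_t^\pm\sim\mathcal N(0,\sigma^2/2)$. The main family consists of quadratics with a radially truncated linear term, a form also used in ref. [9].

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\phi(x)=\chi(\|x\|)x$, so that $\|\phi\|\leqslant2$. On $1\leqslant\|x\|\leqslant2$, the gradient and Hessian of $\|x\|$ have norm at most one. Hence, for $\|u\|\leqslant1$, the gradient and Hessian of $\langle u,\phi\rangle$ are bounded in norm by an absolute constant $C_\chi$. Set

$$\nu=\frac{L+\mu}2,\qquad\theta=\frac{L-\mu}{2C_\chi},\qquad A=4+\frac{4(1+8\nu)}\theta.$$

For $z\in\Omega$, $0<\rho\leqslant1$ and $\|u\|\leqslant1$, define

$$X(w)=\rho\,\phi\Big(\frac{w-z}\rho\Big),\qquad F_u(w)=\frac\nu2\|w-z\|^2-\theta\rho\langle u,X(w)\rangle.\tag{8}$$

Then $\mu I\preceq\nabla^2F_u\preceq LI$, and $\|\nabla F_u\|\leqslant2L+\mu\leqslant K$ on $B(0,2)$. So Assumption 1 holds. We have $X(w)=w-z$ on $B(z,\rho)$, and for every $w\in\Omega$,

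$$z+X(w)\in\Omega\cap B(z,2\rho),\qquad F_u(w)\geqslant\frac\nu2\|X(w)\|^2-\theta\rho\langle u,X(w)\rangle.\tag{9}$$

For a given randomised-difference method, let $P_u$ be the law of its seed and data under $F_u$. Put $\mathcal K(\rho)=\sup_{z,u}\mathrm{KL}(P_u\|P_0)$.

**Lemma 2.** *We have $\mathcal K(\rho)\leqslant CT\rho^4/m$. There is also a constant $C_0$ such that, if $\beta_t\geqslant C_0\rho/\sqrt m$ for all $t$, then $\mathcal K(\rho)\leqslant CT\mathrm e^{-cm}$.*

*Proof.* Given the past and $\Delta=\Delta_{t+1}$, observing $d_{t+1}$ amounts to observing a Gaussian variable of variance $\sigma^2$. Its means under $F_0$ and $F_u$ differ by $\theta\rho^2Q$, where

$$Q=\langle u,\phi(x+s\Delta)-\phi(x-s\Delta)\rangle,\qquad x=\frac{w_t-z}\rho,\quad s=\frac{\beta_t}\rho.$$

By the chain rule, this step contributes $\theta^2\rho^4\mathbb EQ^2/(2\sigma^2)$ to the relative entropy. We bound $\mathbb EQ^2$ for fixed $x$ and $s$ in two ways.

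First, $\langle u,\phi(y)\rangle$ is a Lipschitz function of the pair $(\langle u,y\rangle,\|y\|)$, because clipping the first entry to $[-2,2]$ does not change its value. Also

$$\big|\|x+s\Delta\|-\|x-s\Delta\|\big|=\frac{4s|\langle x,\Delta\rangle|}{\|x+s\Delta\|+\|x-s\Delta\|}\leqslant\frac{2s|\langle x,\Delta\rangle|}{\|x\|},$$

and the left side vanishes if $x=0$. The entries of $\Delta$ are independent, centred and bounded, so $\mathbb EQ^2\leqslant Cs^2$.

Second, each $\Delta^i$ takes each sign with probability at least $q=1/(2ab)$. Thus the entries of $x+s\Delta$ independently have modulus at least $s/b$ with probability at least $q$. By Hoeffding's inequality, at least $qm/2$ of them do so, except with probability $\mathrm e^{-q^2m/2}$. The same holds for $x-s\Delta$.

Put $C_0^2=8b^2/q$. If $s\geqslant C_0/\sqrt m$, then outside these exceptional events both vectors have norm at least $2$, and $Q=0$. Since $|Q|\leqslant4$, we get $\mathbb EQ^2\leqslant32\mathrm e^{-q^2m/2}$, which proves the second assertion. Together, the two bounds give $\mathbb EQ^2\leqslant C/m$ for every $s$. □

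A large packing of $\Omega$ does not by itself give a hard optimisation problem. One point far from the packing might be nearly optimal for many of the objectives. The next lemma avoids this difficulty by studying the convex hull of the method's mean outputs.

**Lemma 3.** *Suppose that a randomised-difference method has worst-case expected error at most $\tau$. Let $A\tau\leqslant\delta\leqslant\sqrt\tau$, $\rho=A\tau/\delta$ and $\delta_i=2^{1-i}\rho$. Then, for every $j\geqslant0$,*

$$\delta\sqrt{H(\delta)}\leqslant C\Big(\sum_{i=1}^j\delta_i\sqrt{H(\delta_i)}+\delta_j\sqrt{\mathcal K(\rho)}\Big).\tag{10}$$

*Proof.* Note that $4\delta\leqslant\rho\leqslant1$. Let $W\subset\Omega$ attain $H(\delta)$, and use (8) with some $z\in W$. Put $x_u=\mathbb E_uX(\hat w)$, and let $\mathcal C$ be the closed convex hull of $\{x_u:\|u\|=1\}$.

For $y\in W$ and any unit vector $u$, Equation (9) gives

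$$\tau\geqslant\mathbb E_uF_u(\hat w)-F_u(y)\geqslant\theta\rho\langle u,y-z-x_u\rangle-8\nu\delta^2.$$

Since $\delta^2\leqslant\tau$, it follows that

$$\langle u,y-z-x_u\rangle\leqslant\frac{(1+8\nu)\delta}{\theta A}\leqslant\frac\delta4.$$

By separation, $y-z$ is within $\delta/4$ of $\mathcal C$. So $\mathcal C$ contains $|W|$ points at pairwise distances at least $\delta/2$. For an independent standard Gaussian vector $G$, Theorem A.1(a) yields

$$\mathbb E_G\sup_{\|u\|=1}\langle G,x_u\rangle\geqslant c\delta\sqrt{H(\delta)}.\tag{11}$$

To bound the left side from above, decompose $X(\hat w)$ by (6), using the chain at $(z,2\rho)$. For fixed $G$ and any $s>0$, Theorem A.1(b) gives

$$\langle G,x_u\rangle\leqslant\sum_{i=1}^j\max_{v\in U_i}\langle G,v\rangle+\frac{\mathcal K(\rho)+\log\mathbb E_0\mathrm e^{s\langle G,v'\rangle}}s.$$

The right side does not depend on $u$. The $i$th maximum has mean at most $2\delta_i\sqrt{2k_i}$. By Jensen's inequality, the logarithm has mean at most $s^2\delta_j^2/2$. Optimising over $s$ and applying (7) and (11) proves (10). □

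**Theorem 1.** *Under Assumptions 1 and 2, for every closed convex $\Omega\subset B(0,1)$ and all $m,T\geqslant1$,*

$$\mathcal E_T(\Omega)\geqslant c\,\Psi_T(\Omega).$$

*Proof.* Let $\tau>0$ bound the worst-case expected error of a method. We show that $\Psi_T\leqslant C\tau$. Since $\Psi_T\leqslant1$, we may assume $\tau\leqslant A^{-2}$.

Put $h(\delta)=\sqrt{mH(\delta)/T}$. Lemmas 2 and 3 give a constant $C_1\geqslant1$ such that, in the notation of Lemma 3,

$$\delta h(\delta)\leqslant C_1\Big(\sum_{i=1}^j\delta_ih(\delta_i)+\delta_j\rho^2\Big).\tag{12}$$

Taking $\delta=\sqrt\tau$ and $j=0$ gives $h(\sqrt\tau)\leqslant2C_1A^3\tau$.

Next let $M_*=\sup\{\delta^2h(\delta):A\tau\leqslant\delta\leqslant\sqrt\tau\}$, which is finite. For $\delta$ in this range, choose the least $j\geqslant0$ with $\delta_j\leqslant8C_1\delta$. Then $\delta_i>4C_1\delta$ for $1\leqslant i\leqslant j$. The terms inside the bracket in (12) are bounded as follows.

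- Those with $\delta_i\leqslant\sqrt\tau$ sum to at most $\sum_{i=1}^j M_*/\delta_i\leqslant M_*/(2C_1\delta)$.
- Those with $\delta_i>\sqrt\tau$ sum to at most $2\rho h(\sqrt\tau)\leqslant C\tau^2/\delta$.
- The last term is at most $8C_1A^2\tau^2/\delta$.

Therefore $\delta^2h(\delta)\leqslant M_*/2+C\tau^2$. Taking the supremum gives $M_*\leqslant C\tau^2$. Finally,

$$\psi_T(\delta,H(\delta))\leqslant\min\big\{\delta,\ \delta\sqrt{h(\delta)},\ h(\delta)\big\}.$$

The three entries are at most $C\tau$ for $\delta<A\tau$, for $A\tau\leqslant\delta\leqslant\sqrt\tau$ and for $\delta>\sqrt\tau$, respectively. □

*Remark 4.* The absorption of $M_*$ reflects a known feature of Hilbert space: taking convex hulls preserves entropy growth of order $\delta^{-q}$ when $q>2$ [17]. Here $q=4$.

For the upper bound we first need a bias estimate that does not depend on the dimension.

**Lemma 4.** *Let $d$ be a difference with centre $z\in\Omega$ and $\beta=\rho/(a\sqrt m)$, where $0<\rho\leqslant1$. Conditionally on the past, for every $v\in\mathbf R^m$,*

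$$|\langle\mathbb Ed-\nabla F(z),v\rangle|\leqslant C\rho\|v\|,\qquad\mathbb E\langle d,v\rangle^2\leqslant Cm\rho^{-2}\|v\|^2.$$

*Proof.* The functions $R_\pm(x)=\beta^{-1}F(z\pm\beta x)\mp\langle\nabla F(z),x\rangle$ are convex on $[-a,a]^m$, with gradients of norm at most $L\rho$. By Theorem A.1(c), $\operatorname{Var}R_\pm(\Delta)\leqslant4a^2L^2\rho^2$. Since $\mathbb E[\Delta^{-1}\Delta^{\mathsf T}]=I$,

$$\langle\mathbb Ed-\nabla F(z),v\rangle=\tfrac12\mathbb E\big[(R_+(\Delta)-R_-(\Delta))\langle\Delta^{-1},v\rangle\big].$$

The last factor is centred and has second moment at most $b^2\|v\|^2$. The Cauchy–Schwarz inequality gives the first bound.

The noiseless difference quotient has modulus at most $Ka\sqrt m$. The term $\varepsilon/(2\beta)$ is conditionally independent of $\Delta$, with second moment at most $\sigma^2a^2m/(4\rho^2)$. These two facts give the second bound. □

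**Lemma 5.** *In any iteration of Algorithm 1, put $\tilde g=\hat g-\nabla F(z)$. There is a random variable $Z\geqslant0$ with $\mathbb EZ^2\leqslant C$ such that*

$$|\langle\tilde g,y-z\rangle|\leqslant Zr_*(r_*+\|y-z\|)\qquad\text{for all }y\in\Omega.\tag{13}$$

*Proof.* Condition on the start of the iteration. Fix an active level $j$ and $v\in U_j$. The differences at this level have the same conditional mean, and their deviations from it are martingale differences. By Lemma 4, given all earlier batches, a batch average estimates $\langle\nabla F(z),v\rangle$ with mean square error at most

$$C\delta_j^2\Big(\rho_j^2+\frac{mN_j}{n\rho_j^2}\Big)\leqslant C_2^2\delta_j^2\rho_j^2.$$

For $x\geqslant1$, its error exceeds $xC_2\delta_j\rho_j$ with conditional probability at most $x^{-2}$. The median can have such an error only if at least half of the batches do, which has probability at most $(2/x)^{N_j}$. Since $|U_j|\leqslant\mathrm e^{N_j}$ and $N_j\geqslant j+2$, for $x\geqslant4\mathrm e$ we obtain

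$$\mathbb P\big(\Lambda(\nabla F(z))>C_2x\big)\leqslant\sum_j(2\mathrm e/x)^{N_j}\leqslant2(2\mathrm e/x)^3.$$

Thus $Z_0=2\Lambda(\nabla F(z))+4K$ satisfies $\mathbb EZ_0^2\leqslant C$.

Use $\Lambda(\hat g)\leqslant\Lambda(\nabla F(z))$ at active levels and $\|\tilde g\|\leqslant2K$ at the others. This gives

$$|\langle\tilde g,v\rangle|\leqslant Z_0\delta_j\lambda_n(N_j),\qquad v\in U_j,\quad1\leqslant j\leqslant J+1.\tag{14}$$

For $j\leqslant J$ we have $k_j\geqslant j\log2$, and so $N_j\leqslant Ck_j$. By (5), $\delta\lambda_n(H(\delta))\leqslant\Psi_n+\delta\sqrt{\Psi_n}$ for every $\delta$. Since $\lambda_n$ is subadditive, (7) yields

$$\sum_{j=1}^J\delta_j\lambda_n(N_j)\leqslant C\sum_{j=1}^J\delta_j\lambda_n(H(\delta_j))\leqslant C\big(J\Psi_n+r_*\sqrt{\Psi_n}\big)\leqslant Cr_*^2.$$

At the added level, $N_{J+1}\leqslant CmH(\delta_1)$ and $\delta_{J+1}\leqslant\delta_1/(2m)$. Hence (14) gives

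$$\delta_J\|\tilde g\|\leqslant\sqrt m\,Z_0\delta_{J+1}\lambda_n(N_{J+1})\leqslant CZ_0\delta_1\lambda_n(H(\delta_1))\leqslant CZ_0r_*^2.$$

Decomposition (6) with $j=J$ now gives $|\langle\tilde g,y-z\rangle|\leqslant CZ_0r_*^2$ on $\Omega\cap B(z,r_*)$. For a more distant $y\in\Omega$, apply this bound to $z+r_*(y-z)/\|y-z\|$. This proves (13) with $Z=CZ_0$. □

**Theorem 2.** *Under Assumptions 1 and 2, for every closed convex $\Omega\subset B(0,1)$ and all $m,T\geqslant1$, Algorithm 1 satisfies*

$$\mathbb E[F(\hat w)-F(w_*)]\leqslant C\ell^{3/2}\Psi_T(\Omega).$$

*Proof.* Put $\Gamma=F-F(w_*)$ and $\alpha=\mu/L$. Consider an iteration from $z$ to $z^+$, and let $x=z+\alpha(w_*-z)\in\Omega$. The point $z^+$ minimises the $L$-strongly convex function $y\mapsto\langle\hat g,y-z\rangle+\frac L2\|y-z\|^2$ over $\Omega$. Together with the smoothness of $F$, this gives

$$F(z^+)\leqslant F(z)+\langle\nabla F(z),x-z\rangle+\frac L2\|x-z\|^2+\langle\tilde g,x-z^+\rangle-\frac L2\|x-z^+\|^2.$$

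By strong convexity, the second and third terms on the right sum to at most $-\alpha\Gamma(z)$, and $\|x-z\|\leqslant C\sqrt{\Gamma(z)}$. By Lemma 5,

$$\langle\tilde g,x-z^+\rangle\leqslant Zr_*\big(2r_*+2\|x-z\|+\|x-z^+\|\big).$$

Young's inequality therefore gives $\Gamma(z^+)\leqslant\gamma\Gamma(z)+C(Z+Z^2)r_*^2$.

In iteration $s$, Lemma 1(a) gives $r_*^2\leqslant CJ^{3/2}\gamma^{-(S-s)/2}\Psi_T$. Also $\Gamma(z_0)\leqslant KD$ and $\gamma^S<1/n_*\leqslant CJ/T$. Consequently

$$\mathbb E\Gamma(z_S)\leqslant\frac{CJD}T+CJ^{3/2}\Psi_T\sum_{s=1}^S\gamma^{(S-s)/2}\leqslant CJ^{3/2}\Psi_T,$$

where we used $\Psi_T\geqslant cD/\sqrt T$. Since $J\leqslant C\ell$, the proof is complete. □

*Remark 5.* To obtain (3), note that $\psi_T(\delta,H(\delta))\leqslant\tau$ is automatic for $\delta\leqslant\tau$. For $\tau<\delta\leqslant\sqrt\tau$ it is equivalent to $m\delta^4H(\delta)\leqslant T\tau^4$. For larger $\delta$ it follows from the case $\delta=\sqrt\tau$.

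*Remark 6.* Theorem 1 also bounds the worst case of the regret $R(T)=T^{-1}\sum_{t=1}^T\mathbb E[F(w_t)-F(w_*)]$ of ref. [1]. Indeed, the average of feasible iterates is a permitted output, and its expected error is at most $R(T)$.

## 4 | EXAMPLES

Theorem 1 cannot hold for arbitrary methods on every set. On the segment $[0,e_1]$, $\Psi_T$ has order $\sqrt{m/T}$ for $T\geqslant m$. Perturbing only along the segment gives $C/\sqrt T$, by Theorem 2 with $m=1$. We now show that symmetry rules out polynomial gains of this kind.

Call $\Omega$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a set, define

$$r_k=\max\Big\{r:\frac r{\sqrt k}(e_1+\dots+e_k)\in\Omega\Big\},\qquad\Phi_T(\Omega)=\max_{1\leqslant k\leqslant m}\psi_T(r_k,k).$$

Decreasing the moduli of its coordinates keeps a point in $\Omega$. Hence the $i$th largest modulus $x_i^*$ of any $x\in\Omega$ satisfies

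$$x_i^*\leqslant r_i/\sqrt i.\tag{15}$$

**Theorem 3.** *Under Assumptions 1 and 2, for every symmetric closed convex $\Omega\subset B(0,1)$ and all $m,T\geqslant1$,*

$$c\,\Phi_T(\Omega)\leqslant\mathcal E_T^{\rm all}(\Omega)\leqslant\mathcal E_T(\Omega)\leqslant C\ell^{9/4}\Phi_T(\Omega).$$

*Proof.* **Upper bound.** Fix $\delta$, and let $k$ be the largest index with $r_k>\delta/(4\sqrt\ell)$, or zero if there is none. By (15), keeping only the $k$ largest coordinates moves a point of $\Omega$ by at most $\delta/4$. If $k=0$, then $H(\delta)=0$.

Otherwise, distances in $[\delta,4\delta]$ become distances in $[\delta/2,9\delta/2]$. Comparing volumes in each coordinate subspace gives $\mathrm e^{H(\delta)}\leqslant\binom mk19^k$, so $H(\delta)\leqslant3k\ell$. Since $\delta\leqslant4\sqrt\ell\,r_k$, we get $\Psi_T\leqslant C\ell^{3/4}\Phi_T$. Now apply Theorem 2.

**Choice of a prior.** Let $\tau>0$ bound the worst-case expected error of an arbitrary method. We may again assume $\tau\leqslant A^{-2}$. Put

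$$s_i=\min\{r_i,\sqrt\tau\},\qquad \mathcal I=\{i:r_i\geqslant A\tau\}.$$

Indices outside $\mathcal I$ satisfy $\psi_T(r_i,i)\leqslant A\tau$, so assume that $\mathcal I$ is nonempty. Let $k$ be any maximiser of $is_i^4$ over $\mathcal I$, and put $\rho=A\tau/s_k\in[s_k,1]$.

Take $k$ disjoint blocks of $n=\lfloor m/k\rfloor$ coordinates. Generate $\omega\in\mathbf R^m$ independently on the blocks, and set it to zero elsewhere. Each block is zero with probability $1/2$, and is otherwise uniform on its $2n$ signed basis vectors. Use (8) with $z=0$ and $u=\omega/\sqrt k$.

The point $s_ku$ is feasible, and $\mathbb EF_u(s_ku)=\nu s_k^2/4-\theta A\tau/2\leqslant-2\tau$. Hence $\mathbb EF_u(\hat w)\leqslant-\tau$. Let $\bar\omega$ be the conditional mean of $\omega$ given the seed and data, and write $X=X(\hat w)\in\Omega$. By (9),

$$\mathbb E\Big[\frac{\theta\rho}{\sqrt k}\langle\bar\omega,X\rangle-\frac\nu2\|X\|^2\Big]\geqslant\tau.\tag{16}$$

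Put $\zeta=\|\bar\omega\|_1/k\in[0,1]$. We bound its mean from both sides.

**Upper bound on $\mathbb E\zeta$.** We follow the adaptive sensing argument of ref. [18]. For a coordinate $i$ in a block, let $P_i^\pm$ be the law of the seed and data given $\omega_i=\pm1$. Let $P_i^0$ be their law given that this block is zero. Denote the measurement points by $x_1,\dots,x_{2T}$. The chain rule and the joint convexity of relative entropy give

$$\mathrm{KL}(P_i^0\|P_i^\pm)\leqslant\mathcal K_i:=\frac{C\rho^4}k\,\mathbb E\sum_{t=1}^{2T}\phi_i(x_t/\rho)^2.\tag{17}$$

Here the conditioning on a zero block has been removed at the cost of a factor two. Since $\|\phi\|\leqslant2$, we have $\sum_i\mathcal K_i\leqslant CT\rho^4/k$. Pinsker's inequality gives

$$\mathbb E|\bar\omega_i|=\frac1{4n}\int|\mathrm dP_i^+-\mathrm dP_i^-|\leqslant\frac{C\sqrt{\mathcal K_i}}n.$$

Sum over the $kn\geqslant m/2$ coordinates and use the Cauchy–Schwarz inequality to obtain

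$$\mathbb E\zeta\leqslant C\sqrt{\frac{T\rho^4}{mk}}.\tag{18}$$

**Lower bound on $\mathbb E\zeta$.** Order the coordinates by decreasing modulus of $X$, and let $y_i$ be the moduli of $\bar\omega$ in this order. Since $0\leqslant y_i\leqslant1$ and $\sum_iy_i=\zeta k$,

$$\sum_iy_ii^{-q}\leqslant\int_0^{\zeta k}t^{-q}\,\mathrm dt,\qquad0<q<1.$$

If $r_i\leqslant\sqrt\tau$, the definitions of $\mathcal I$ and $k$ imply $r_i\leqslant s_k(1+(k/i)^{1/4})$. By (15), the contribution of these ranks to the bracket in (16) is at most

$$\theta\rho s_k(2\zeta^{1/2}+4\zeta^{1/4})\leqslant C\tau\zeta^{1/4}.$$

Every other rank satisfies $i\leqslant ks_k^4/\tau^2$. Maximising the quadratic in each such coordinate bounds their contribution by

$$\frac{\theta^2\rho^2}{2\nu k}\sum_{i:\,r_i>\sqrt\tau}y_i^2\leqslant C\rho^2\min\Big\{\zeta,\frac{s_k^4}{\tau^2}\Big\}\leqslant\frac{C\rho^2s_k^2}\tau\sqrt\zeta\leqslant C\tau\zeta^{1/4}.$$

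Thus (16) and Jensen's inequality give

$$\mathbb E\zeta\geqslant c.\tag{19}$$

**Conclusion.** By (18) and (19), $m\,i\,s_i^4\leqslant m\,k\,s_k^4\leqslant CT\tau^4$ for every $i\in\mathcal I$. So $s_i\lambda_T(i)\leqslant C\tau$. Whether $s_i=r_i$ or $s_i=\sqrt\tau$, this implies $\psi_T(r_i,i)\leqslant C\tau$. Hence $\Phi_T\leqslant C\tau$. □

**Corollary 1.** *Let $\Omega=\{w:\|w\|_p\leqslant1\}$, where $1\leqslant p\leqslant2$. Under Assumptions 1 and 2, both $\mathcal E_T^{\rm all}(\Omega)$ and $\mathcal E_T(\Omega)$ lie between $c$ and $C\ell^{9/4}$ times the following rate.*

| Range of $p$ | Range of $T$ | Rate |
|---|---|---|
| $1\leqslant p\leqslant4/3$ | $m\leqslant T\leqslant m^{4/p}$ | $(m/T)^{(2-p)/(4-p)}$ |
| $4/3\leqslant p\leqslant2$ | $m\leqslant T\leqslant m^2$ | $(m/T)^{(2-p)/(2p)}$ |
| $4/3\leqslant p\leqslant2$ | $m^2\leqslant T\leqslant m^{4/p}$ | $m^{1-1/p}\,T^{-1/4}$ |
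| $1\leqslant p\leqslant2$ | $T\geqslant m^{4/p}$ | $m/\sqrt T$ |

*Proof.* Here $r_k=k^{1/2-1/p}$. Allowing real $k\in[1,m]$ changes $\Phi_T$ by at most an absolute factor. If $T\geqslant m^{4/p}$, then $\lambda_T(k)\leqslant r_k$ for all $k$, and the maximum is $\lambda_T(m)^2$.

Otherwise, note that $r_k\lambda_T(k)$ equals $(m/T)^{1/4}k^{3/4-1/p}$ for $k\leqslant T/m$, and equals $r_k$ for larger $k$. If $p\leqslant4/3$, it is nonincreasing. The maximum of $\psi_T(r_k,k)$ then occurs where $r_k=\lambda_T(k)$, at $k=(T/m)^{p/(4-p)}$. If $p\geqslant4/3$, the maximum occurs at $k=\min\{m,T/m\}$. Substitution gives the table. □

*Remark 7.* By analogy with ref. [13], one might expect the rate to be $\delta^2$ at the single scale where $\delta$ and $\lambda_T(H(\delta))$ balance. For $4/3<p<2$, the second and third rows are governed by finer scales.

On the Euclidean ball, one perturbation size chosen according to $T$ is enough for the optimal rate [9]. On other sets it is not, even with arbitrary processing of the data.

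**Theorem 4.** *Let $\Omega$ be the unit $\ell_{4/3}$ ball, $m\geqslant C$ and $m\leqslant T\leqslant m^2$. Under Assumptions 1 and 2, every randomised-difference method with a deterministic constant step size $\beta_t\equiv\beta$ has worst-case expected error at least $c(m/T)^{1/5}$.*

By Corollary 1, the optimal rate in this range is $(m/T)^{1/4}$, up to logarithmic factors.

*Proof.* Let $\tau$ be the maximum of the worst-case expected error and $m^{-1/4}$. For large $m$, it suffices to prove $\tau\geqslant c(m/T)^{1/5}$, since the right side then exceeds $m^{-1/4}$. We may assume $\tau\leqslant A^{-2}$.

Lemma 3 with $\delta=\sqrt\tau$ and $j=0$ gives $\mathcal K(A\sqrt\tau)\geqslant c$. As $T\leqslant m^2$ and $m$ is large, the second assertion of Lemma 2 forces $m\beta^2\leqslant C\tau$.

Now use the prior in the proof of Theorem 3. Here $is_i^4=\min\{1,i\tau^2\}$ is nondecreasing, so we may take $k=\lfloor(A\tau)^{-4}\rfloor\leqslant m$. Only differences are observed. Thus the sum in (17) can be replaced by the sum over $t$ of

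$$\Big[\phi_i\Big(\frac{w_t+\beta\Delta_{t+1}}\rho\Big)-\phi_i\Big(\frac{w_t-\beta\Delta_{t+1}}\rho\Big)\Big]^2.$$

Since $\phi$ is $C_\chi$-Lipschitz, these terms sum over $i$ to at most $Cm\beta^2/\rho^2\leqslant C\tau/\rho^2$. Hence (18) becomes $\mathbb E\zeta\leqslant C\sqrt{T\rho^2\tau/(mk)}$. By (19) and $\rho\leqslant1$, we conclude that $T\tau\geqslant cmk\geqslant cm\tau^{-4}$. □

Our last example concerns SRDD itself. On the $\ell_1$ ball, Algorithm 1 has error at most $C\ell^{9/4}m^{-1/3}$ after a number of differences of order $m^2$. Recursion (2) can still have constant error at that time.

**Theorem 5.** *Let $\Omega$ be the unit $\ell_1$ ball, $f(w;\xi)=\frac\mu2\|w-e_1\|^2$ and $w_0=0$. Let Assumption 2 hold with independent $\mathcal N(0,\sigma^2/2)$ noises. Run (2) with any deterministic $\eta_t,\beta_t>0$ that keep the measurement points in $B(0,2)$. If $m\geqslant C$, then*

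$$\mathbb E[F(w_T)-F(w_*)]\geqslant c\qquad\text{for all }T\leqslant cm^2.$$

*Proof.* Write $w=w_t$, $w^+=w_{t+1}$, $s_t=\eta_t/\beta_t$ and $\kappa_t=\min\{ms_t^2,s_t\}$. The restriction on the measurement points gives $\beta_t\|\Delta\|\leqslant2$, so $\beta_t\leqslant2b/\sqrt m$. The unprojected step is

$$v=-s_tQ\Delta^{-1},\qquad Q=\mu\beta_t\langle w-e_1,\Delta\rangle+\varepsilon/2.$$

Given $\mathcal F_t$ and $\Delta$, the variable $Q$ is Gaussian with variance $\sigma^2/4$ and mean of modulus at most $4\mu$. Thus, conditionally on $\mathcal F_t$,

$$\|\mathbb Ev\|=\eta_t\mu\|w-e_1\|\leqslant\frac{Cs_t}{\sqrt m},\qquad\mathbb E\langle v,x\rangle^2\leqslant Cs_t^2\|x\|^2\quad(x\in\mathbf R^m).$$

The event $\mathcal A=\{|Q|\geqslant\sigma/2\}$ has conditional probability at least $c$, and $\|v\|\geqslant cs_t\sqrt m$ on it.

Projection onto the $\ell_1$ ball is soft thresholding at some level $l\geqslant0$. The residual $p=w+v-w^+$ satisfies $\|p\|_\infty\leqslant l$, $\langle p,w^+\rangle=l$ and $\|p\|\leqslant\|v\|$. Put $V(w)=\langle e_1,w\rangle-\frac14\|w\|^2$. If the first coordinate of $w^+$ is not positive, then $V(w^+)\leqslant0$. If it is positive, then $\langle e_1,p\rangle=l$ and

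$$V(w^+)=V(w)+\langle e_1-w/2,v\rangle-\frac l2-\frac{\|v\|^2-\|p\|^2}4.$$

Either $\|p\|\leqslant\|v\|/2$ or $l\geqslant\|v\|/(2\sqrt m)$. So the last two terms sum to at most $-c_1\kappa_t\mathbf 1_{\mathcal A}$. With $Y_t=\max\{V(w_t),0\}\in[0,1]$, we obtain in all cases

$$Y_{t+1}^2\leqslant(Y_t+\Xi)^2,\qquad\Xi=\langle e_1-w/2,v\rangle-c_1\kappa_t\mathbf 1_{\mathcal A}.$$

For large $m$,

$$\mathbb E[\Xi|\mathcal F_t]\leqslant\frac{Cs_t}{\sqrt m}-2c_2\kappa_t\leqslant\frac C{m^2}-c_2\kappa_t.$$

The second inequality follows from Young's inequality when $s_t\leqslant1/m$, and from $\kappa_t=s_t$ otherwise. Also $\mathbb E[\Xi^2|\mathcal F_t]\leqslant Cs_t^2=C\kappa_t\max\{s_t,1/m\}$.

Let $s_*\leqslant1/(2c_2)$ be a small constant and let $m\geqslant1/s_*$. Since $Y_t^2\leqslant Y_t$, whenever $s_t\leqslant s_*$ we have

$$\mathbb E[Y_{t+1}^2|\mathcal F_t]\leqslant(1-2c_2\kappa_t)Y_t^2+Cs_*\kappa_t+Cm^{-2},\tag{20}$$

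with $C$ independent of $s_*$.

Let $t_0\leqslant T$ be the least index such that $s_t\leqslant s_*$ for all $t_0\leqslant t<T$. On the event $\{Y_{t_0}=0\}$, induction in (20) gives

$$\mathbb E[Y_T^2|\mathcal F_{t_0}]\leqslant Cs_*+CT/m^2\leqslant1/8,$$

once $s_*$ and $T/m^2$ are small enough. On this event, $Y_T\leqslant1/2$ with conditional probability at least $1/2$. In that case $\langle e_1,w_T\rangle\leqslant3/4$, and so $F(w_T)-F(w_*)\geqslant\mu/32$.

It remains to show that $\mathbb P(Y_{t_0}=0)\geqslant c$. This is clear if $t_0=0$. Otherwise $s_{t_0-1}>s_*$, and in that step the Gaussian tail event $Q/\Delta^1\geqslant1/s_*$ has probability at least $c$. On it $\langle e_1,v\rangle\leqslant-1$, so $\langle e_1,w_{t_0}\rangle\leqslant0$ and $Y_{t_0}=0$. □

## 5 | CONCLUSION

For fixed regularity and noise constants and centred perturbations, the functional $\Psi_T(\Omega)$ determines the best expected error in objective value attainable from randomised differences on each convex subset of the unit ball, up to $C\log^{3/2}(\mathrm em)$. On symmetric sets, arbitrary measurement points improve it by at most logarithmic factors. Reaching this error can require several perturbation sizes and an update other than (2).

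We have not determined the exact logarithmic factor, the dependence on $L/\mu$, or the rate of arbitrary methods on nonsymmetric sets. An implementation of Algorithm 1 in polynomial time would also be of interest.

## APPENDIX

The proofs use the following standard inequalities.

**Theorem A.1** ([19]).

*(a) (Gaussian maxima and Sudakov minoration.) Let $G$ be a standard Gaussian vector and $U\subset B(0,r)$ a finite set. Then $\mathbb E\max_{v\in U}\langle G,v\rangle\leqslant r\sqrt{2\log|U|}$. If the pairwise distances in $U$ are at least $\delta$, this expectation is at least $c\delta\sqrt{\log|U|}$, with an absolute constant $c>0$.*

*(b) (Variational and Pinsker inequalities.) For probability measures $P,P'$ and a bounded measurable function $g$,*

$$\mathbb E_Pg\leqslant\mathrm{KL}(P\|P')+\log\mathbb E_{P'}\mathrm e^g,\qquad\int|\mathrm dP-\mathrm dP'|\leqslant\sqrt{2\,\mathrm{KL}(P\|P')}.$$

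*(c) (Convex Poincaré inequality.) If $\Delta$ has independent entries in $[-a,a]$ and $g$ is convex and differentiable on $[-a,a]^m$, then*

$$\operatorname{Var}g(\Delta)\leqslant4a^2\,\mathbb E\|\nabla g(\Delta)\|^2.$$
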